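# The price of nadir points in robust vector optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The "primal worst equals dual best" theorem of Caprari, Cerboni Baiardi and Molho requires a cone-convex objective with a nadir point at every decision. We determine how closely such objectives can reproduce the guaranteed outcomes of general ones, when outcomes lie in a finite-dimensional ordering cone. For simplicial cones nothing is lost. For every other cone, the worst-case loss with $M$ cone-convex scenarios is exactly the factor $M$ obtained by adding up the scenarios, and $2M$ decision variables suffice to force it. For non-simplicial polyhedral, Lorentz and semidefinite cones, four decision variables and one continuous uncertain parameter can exclude every finite factor. Finally, for cone-convex set-valued objectives with compact convex values, we compare the weighted primal worst with the dual best over all cone-convex scenarios. Under Slater's condition, the worst ratio is $m$ for a simplicial cone in $\mathbb R^m$ and is infinite for every other cone.

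**Keywords:** robust optimization; vector optimization; nadir points; ordering cones; Lagrangian duality.

## 1 Introduction

We study vector optimization problems with an uncertain objective. Caprari, Cerboni Baiardi and Molho [6] carried the principle "primal worst equals dual best" of Beck and Ben-Tal [3] over to such problems, for an arbitrary ordering cone $K$. Their theorem needs the set $F(x)$ of outcomes of a decision $x$ to be cone-convex in $x$ and to contain a greatest element, called its nadir point. They propose to weaken the second requirement. The natural way to do so is to replace $F$ by a conservative model that has nadir points, as the objective-wise worst case of [9, 11, 15] does for the Pareto cone. Remark 5.3 of [6] warns that this can be too restrictive. We ask how restrictive the *best* model is.

Exact suprema of all finite sets exist only for simplicial cones, by Yudin's theorem (see [1], and [8] for this difficulty in robust control). This does not settle the question, because each single set $F(x)\subset K\subset\mathbb R^m$ has an upper bound that is least up to the factor $m$. We show that such bounds cannot be chosen convexly in $x$.

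For every non-simplicial cone, no cone-convex model of $M$ scenarios improves in the worst case on their sum, which loses a factor $M$. If the model may keep $k$ worst cases, the exact factor is $\lceil M/k\rceil$. For objectives that are linear in nonnegative uncertain parameters, the interval model in the style of Soyster [17] is worst-case optimal, whatever the uncertainty set. In these results the number of variables grows with $M$. For the standard non-simplicial cones we also construct a problem in four variables for which no finite factor is possible.

Our measure of loss is modelled on the tightness factors of [4]. The closest quantitative results we know concern scalar problems: constraint-wise and coupled uncertainty are compared in [5], and scenario aggregation is analysed in [7]. Those works evaluate a given construction, while our lower bounds apply to all cone-convex models.

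Section 2 fixes the notions we use and Section 3 collects the upper bounds. Section 4 proves that they are sharp, and Section 5 contains the example in four variables. Section 6 draws the consequences for duality and shows the limits of a second approach, which dualizes convex scenarios one at a time. Section 7 lists what remains open.

## 2 Preliminary notions

Let $Y=\mathbb R^m$ be ordered by a closed, convex, pointed and solid cone $K$ with dual cone $K^+$. We write $y\le y'$ when $y'-y\in K$. The cone is *simplicial* if it is generated by a basis of $Y$. Decisions range over an open convex set $X\subseteq\mathbb R^n$. A map $\mu:X\to Y$ is *$K$-convex* if $w\circ\mu$ is convex for every $w\in K^+$. Such maps are continuous.

As in [6], $A\preccurlyeq_K B$ means $A\subseteq B-K$, and a *nadir point* of $A$ is a point $y\in A$ with $A\preccurlyeq_K\{y\}$. A set-valued map $F$ is *$\preccurlyeq_K$-convex* if
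$$F(tx+(1-t)x')\preccurlyeq_K tF(x)+(1-t)F(x')\qquad(x,x'\in X,\ t\in[0,1]).$$
All set-valued maps below have nonempty compact values.

Let $\sigma_A(w)=\max_{y\in A}w(y)$. For compact convex sets, separation gives
$$A\preccurlyeq_K B\iff \sigma_A\le\sigma_B\ \text{ on }K^+. \tag{1}$$
If $F$ is $\preccurlyeq_K$-convex, then $x\mapsto\sigma_{F(x)}(w)$ is convex for all $w\in K^+$. By (1), the converse holds when $F$ has convex values.

**Definition 2.1.** A vector $b$ is a *guarantee* at $x$ if $F(x)\preccurlyeq_K\{b\}$. Let $c>0$. The $K$-convex maps $\mu_1,\dots,\mu_k:X\to Y$ form a *$c$-tight model* of $F$ if, for all $x\in X$ and $b\in Y$:

- (S) if $\mu_j(x)\le b$ for all $j$, then $b$ is a guarantee at $x$;
- (T) if $b$ is a guarantee at $x$, then $\mu_j(x)\le cb$ for all $j$.

When $k=1$ we speak of a *nadir model*.

**Remark 2.2.** Suppose that $\tilde F$ is $\preccurlyeq_K$-convex, has nadir points, and satisfies $F(x)\preccurlyeq_K\tilde F(x)\preccurlyeq_K c\operatorname{conv}F(x)$ for all $x$. Then its nadir points form a $c$-tight nadir model of $F$. Hence our lower bounds also apply to approximation in the set order.

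**Lemma 2.3.** Let $\mu:\mathbb R^n\to Y$ be $K$-convex. If $\mu(x+td)\le y+tr$ for all $t\ge0$, then $\mu(x+sd)-\mu(x)\le sr$ for all $s\ge0$.

*Proof.* For $t\ge s>0$, convexity gives $(\mu(x+sd)-\mu(x))/s\le r+(y-\mu(x))/t$. Let $t\to\infty$. ∎

**Lemma 2.4.** If $K$ is polyhedral and not simplicial, it has a face $E$ and a facet $P$ with $\dim(E\cap P)\le\dim E-2$.

*Proof.* The functionals $w_i$ defining the facets generate the extreme rays of $K^+$, and there are more than $m$ of them. After positive rescaling, a minimal dependent subset gives a relation $\sum_{i\in I}w_i=\sum_{j\in J}w_j$ with $I\cap J=\emptyset$. Pointedness of $K^+$ and extremality give $|J|\ge2$.

If the statement fails, the face $K\cap\bigcap_{i\in I}\ker w_i$ has dimension at least $m-|I|$, so it spans $\bigcap_{i\in I}\ker w_i$. Each $w_j$ with $j\in J$ vanishes on this face. It is therefore a linear combination of the $w_i$ with $i\in I$, contrary to minimality. ∎

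## 3 Some upper bounds for nadir models

We first record that, without convexity in $x$, conditions (S) and (T) can always be met with $k=1$ and $c=m$. The proof is a John-type argument with the characteristic function of the cone [10, Section I.3].

**Proposition 3.1.** For every nonempty compact $A\subset K$ there is $y\in\operatorname{conv}A$ with $A\preccurlyeq_K\{my\}$.

*Proof.* Assume $A\ne\{0\}$. Passing to the smallest face containing $A$, we may assume that $\operatorname{conv}A$ meets $\operatorname{int}K$. The function $\psi(y)=\int_{K^+}e^{-w(y)}dw$ is smooth on $\operatorname{int}K$, tends to infinity at the boundary, and is homogeneous of degree $-m$. Let $y$ minimize it on $\operatorname{conv}A$. For $a\in A$, first-order optimality gives
$$\int_{K^+}w(a)e^{-w(y)}dw\le\int_{K^+}w(y)e^{-w(y)}dw=m\psi(y).$$
Let $w_0\in K^+$ with $w_0(a)=1$. The set $\{w\in K^+:w(a)\ge s\}$ contains $sw_0+K^+$, so the left side is at least $\int_0^\infty e^{-sw_0(y)}\psi(y)\,ds=\psi(y)/w_0(y)$. Thus $w_0(a)\le m\,w_0(y)$, and $a\le my$ follows. ∎

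Now let $f_1,\dots,f_M:X\to K$ be $K$-convex. Let $V\subset\mathbb R^M_+$ be compact, with $\bar v_i:=\max_{v\in V}v_i>0$ for all $i$. We call such a $V$ an *uncertainty set* and put
$$F_V(x)=\Big\{\sum_i v_if_i(x):v\in V\Big\},\qquad \rho(V)=\max_{t\in\mathbb R^M_+\setminus\{0\}}\frac{\bar v\cdot t}{\sigma_V(t)}.$$

**Example 3.2.** The set $V_0=\{e_1,\dots,e_M\}$ describes $M$ scenarios, and $\rho(V_0)=M$. The budget set $\{v\in[0,1]^M:\sum_i v_i\le\Gamma\}$, with $1\le\Gamma\le M$, has $\rho=M/\Gamma$. The nonnegative part of the Euclidean unit ball has $\rho=\sqrt M$.

The following three constructions are the familiar ones of [15], [17] and [7].

**Proposition 3.3.**

i) If $K$ is simplicial, every $\preccurlyeq_K$-convex map has a $1$-tight nadir model.

ii) For every $K$, the interval model $\sum_i\bar v_if_i$ is a $\rho(V)$-tight nadir model of $F_V$.

iii) For every $K$ and $1\le k\le M$, the map $F_{V_0}$ has a $\lceil M/k\rceil$-tight model with $k$ members.

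*Proof.* i) In coordinates where $K=\mathbb R^m_+$, take the componentwise maximum over $F(x)$.

ii) Condition (S) is clear. By (1), applied to $\mathbb R^M_+$, there is $v^*\in\operatorname{conv}V$ with $\bar v\le\rho(V)v^*$. Every guarantee at $x$ dominates $\sum_i v_i^*f_i(x)$, which gives (T).

iii) Split the scenarios into $k$ groups of size at most $\lceil M/k\rceil$, and add up each group. ∎

## 4 The exact price of nadir points

We shall find data whose growth forces every model to have a very special form. The first lemma is used when $K$ has many extreme rays. We write $s^+=\max\{s,0\}$.

**Lemma 4.1.** Let $a_1,\dots,a_M$ generate distinct extreme rays of $K$. Let $\mu:\mathbb R^M\to Y$ be $K$-convex, with $\mu(x)\le C\sum_ix_i^+a_i$ for some $C>0$ and all $x$. Then there is $\lambda\in\mathbb R^M_+$ such that
$$\mu(x)\le\sum_i\lambda_ix_ia_i=\lim_{s\to\infty}\frac{\mu(sx)}{s}\qquad\text{for all }x\in\mathbb R^M_+.$$

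*Proof.* Lemma 2.3 in the directions $\pm e_i$ gives
$$0\le\mu(x+se_i)-\mu(x)\le Csa_i\qquad(x\in\mathbb R^M,\ s\ge0).$$
By extremality, this difference is a multiple of $a_i$. A mixed second difference in two directions $e_i\ne e_j$ therefore lies in $\mathbb Ra_i\cap\mathbb Ra_j=\{0\}$. Hence $\mu(x)=\mu(0)+\sum_ih_i(x_i)a_i$, where $h_i$ is convex, vanishes at $0$ and has slopes in $[0,C]$. Since $\mu(0)\le0$, we can take $\lambda_i=\lim_{s\to\infty}h_i(s)/s$. ∎

Polyhedral cones need another mechanism. By a *quadratic map* we mean a map $q(z)=q(z,z)$ with $q(\cdot,\cdot)$ symmetric and bilinear. A quadratic map with values in $K$ is $K$-convex.

**Definition 4.2.** A quadratic map $q:\mathbb R^2\to K$ is *rigid* if:

a) it is not of the form $\ell(z)^2b$ with $\ell$ linear and $b\in K$;

b) a quadratic map $p:\mathbb R^2\to Y$ is a multiple of $q$ whenever $w(p(z,\cdot))=0$ for all $(w,z)\in K^+\times\mathbb R^2$ with $w(q(z))=0$.

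**Lemma 4.3.** Every non-simplicial polyhedral cone has a rigid quadratic map. So does the cone $S^2_+$ of positive semidefinite $2\times2$ matrices.

*Proof.* Take $E$ and $P$ from Lemma 2.4. The space $\operatorname{span}E\cap\operatorname{span}P$ has dimension at least $\dim E-1$, so it contains a vector $d\notin\operatorname{span}(E\cap P)$. Let $a$ and $a'$ be relative interior points of $E$ and $P$. A facet functional that vanishes at $a$ or at $a'$ also vanishes at $d$. Hence, for small $\varepsilon>0$,
$$q_0(z)=z_1^2a+2\varepsilon z_1z_2d+z_2^2a'$$
takes values in $K$.

Suppose that $q_0=\sum_l(\alpha_lz_1+\beta_lz_2)^2b_l$ with $b_l\in K$. Then $b_l\in E\cap P$ whenever $\alpha_l\beta_l\neq0$. This puts $\varepsilon d=\sum_l\alpha_l\beta_lb_l$ in $\operatorname{span}(E\cap P)$, a contradiction.

The $K$-valued quadratic maps form a closed pointed convex cone, which is generated by its extreme rays. Some extreme generator $q$ therefore satisfies a). If $p$ is as in b), there is $C>0$ with $|w\circ p|\le C\,w\circ q$ for each of the finitely many facet functionals $w$. Then $q\pm p/C$ are $K$-valued, so $p$ is a multiple of $q$.

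For $S^2_+$ take $q(z)=zz^T$, which satisfies a). If $p$ is as in b), then $u^Tp(z)u=\lambda(u)(u\cdot z)^2$ for every $u\ne0$. The quadratic forms $P_i(u)=u^Tp(e_i)u=\lambda(u)u_i^2$ satisfy $u_2^2P_1=u_1^2P_2$. Hence $\lambda$ is constant. ∎

For $\xi\in\mathbb R^M$ and $z\in\mathbb R^2$, put $\xi\otimes z=(\xi_1z,\dots,\xi_Mz)$.

**Lemma 4.4.** Let $q$ be rigid. Let $\mu:(\mathbb R^2)^M\to Y$ be $K$-convex, with $\mu(x)\le b+C\sum_iq(x_i)$ for some $b\in Y$, $C>0$ and all $x$. Then $\mu(\xi\otimes z)$ is a polynomial of degree at most two in $\xi$ for each fixed $z$. For each fixed $\xi$, it is an affine function of $z$ plus a nonnegative multiple of $q(z)$.

*Proof.* Let $w\in K^+$ and $w(q(z))=0$. Then $w(q(z,\cdot))=0$. On every line with direction $\xi\otimes z$, the convex function $w\circ\mu$ is thus bounded above, hence constant. This invariance and $K$-convexity survive mollification, and the conclusions survive pointwise limits. We may therefore assume that $\mu$ is smooth.

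Fix $x$ and $\xi$, and let
$$T(z,z',z'')=D^3\mu(x)[\xi\otimes z,\xi\otimes z',\xi\otimes z''].$$
By the invariance and b), $T(z,\cdot,\cdot)=\ell(z)q$ for a linear form $\ell$. Suppose that $\ell\ne0$, and choose a basis $\zeta_1,\zeta_2$ with $\ell(\zeta_1)=1$ and $\ell(\zeta_2)=0$. Symmetry gives
$$q(\zeta_2,\cdot)=T(\zeta_1,\zeta_2,\cdot)=\ell(\zeta_2)q(\zeta_1,\cdot)=0.$$
Then $q=\ell^2q(\zeta_1)$, contrary to a). So $T=0$ for all $x$ and $\xi$, and both restrictions have degree at most two. The Hessian in $z$ is a multiple of $q$ by b), and the multiple is nonnegative by convexity. ∎

**Theorem 4.5.** Let $K$ be non-simplicial and $M\ge1$.

i) For every uncertainty set $V\subset\mathbb R^M_+$ and every $c<\rho(V)$, there are $n\le2M$ and $K$-convex maps $f_1,\dots,f_M:\mathbb R^n\to K$ such that $F_V$ has no $c$-tight nadir model.

ii) For $1\le k\le M$ and every $c<\lceil M/k\rceil$, there are such maps for which $F_{V_0}$ has no $c$-tight model with $k$ members.

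*Proof.* Fix $\varepsilon>0$ and $w\in\operatorname{int}K^+$.

*Step 1. The data.* If $K$ is not polyhedral, the extreme points of its compact base $K\cap\{w=1\}$ accumulate at some point $a$. Put $u=a+\varepsilon d$, where $d\in\operatorname{int}K$ and $w(d)=1$. Choose distinct extreme points $a_1,\dots,a_M$ so close to $a$ that $a_i\le u$. Set $f_i(x)=x_i^+a_i$ on $\mathbb R^M$, and $x(t)=t$ for $t\in\mathbb R^M_+$.

If $K$ is polyhedral, take a rigid $q$ and a point $z$ with $w(q(z))=1$. Set $f_i(x)=q(x_i)$ on $(\mathbb R^2)^M$ and $a_i=u=q(z)$. Let $x(t)=(\pm\sqrt{t_1}\,z,\dots,\pm\sqrt{t_M}\,z)$, with arbitrary signs.

In both cases,
$$f_i(x(t))=t_ia_i,\qquad a_i\le u,\qquad w(a_i)=1,\qquad w(u)\le1+\varepsilon.$$

*Step 2. Every model is asymptotically additive.* Let $\mu_1,\dots,\mu_k$ be a $c$-tight model of $F_V$. Since $\sum_i\bar v_if_i(x)$ is a guarantee at $x$, (T) gives $\mu_j\le c\sum_i\bar v_if_i$. We claim that there are vectors $\lambda^j\in\mathbb R^M_+$ with
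$$\lim_{s\to\infty}\frac{\mathbb E\,\mu_j(x(st))}{s}=\sum_i\lambda_i^jt_ia_i\qquad(t\in\mathbb R^M_+), \tag{2}$$
where $\mathbb E$ averages over the signs, if there are any.

In the first case this is Lemma 4.1. In the second, let $B_j$ be the quadratic part of $\xi\mapsto\mu_j(\xi\otimes z)$. Averaging removes its mixed terms, so the limit is $\sum_it_iB_j(e_i)$. By Lemma 4.4, $B_j(e_i)$ is a nonnegative multiple of $q(z)$. This proves (2). For $t=e_i$, it holds without averaging.

*Step 3. Consequences of (T) and (S).* The vector $s\sigma_V(t)u$ is a guarantee at $x(st)$. Using (T) in (2) and applying $w$, we get
$$\lambda^j\cdot t\le(1+\varepsilon)\,c\,\sigma_V(t)\qquad(t\in\mathbb R^M_+). \tag{3}$$
Next let $L_i=\max_j\lambda_i^j$ and $d'\in\operatorname{int}K$. For large $s$, the vector $s(L_ia_i+d')$ dominates every $\mu_j(x(se_i))$. By (S), it dominates $s\bar v_ia_i$. Letting $d'\to0$ gives
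$$\max_j\lambda_i^j\ge\bar v_i\qquad(i=1,\dots,M). \tag{4}$$

*Step 4. Conclusion.* For $k=1$, (3) and (4) give $\rho(V)\le(1+\varepsilon)c$. For $V=V_0$, (4) shows that some $\lambda^j$ has at least $\lceil M/k\rceil$ entries that are at least $1$. Taking for $t$ the indicator vector of these entries, we obtain $\lceil M/k\rceil\le(1+\varepsilon)c$ from (3). Both statements follow by choosing $\varepsilon$ small. ∎

**Remark 4.6.** Part i) remains true when $X$ is an open ball about the origin. The data are positively homogeneous of degree $p\in\{1,2\}$. If $\mu$ is a $c$-tight nadir model on the ball, the maps $s^p\mu(\cdot/s)$ are $K$-convex and lie between $0$ and $c\sum_i\bar v_if_i$. As $s\to\infty$, a subsequence converges to a $c$-tight nadir model on $\mathbb R^n$.

**Remark 4.7.** The existence of a map like $q_0$ in Lemma 4.3 is due to Huber and Netzer [12]; see [2] for general cones. For the cone $\{y\in\mathbb R^4_+:y_1+y_2=y_3+y_4\}$, regarded in its span, a rigid map is
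$$q(z)=\big(2z_1^2,\ 2z_2^2,\ (z_1+z_2)^2,\ (z_1-z_2)^2\big).$$
In this case Lemma 4.4 is a form of the Jordan–von Neumann theorem [14] on the parallelogram law.

## 5 An infinite price with four decision variables

Theorem 4.5 leaves room for a bound in terms of the dimensions $n$ and $m$. For the usual non-simplicial cones no such bound exists.

**Theorem 5.1.** Let $K$ be a non-simplicial polyhedral cone, a Lorentz cone of dimension at least three, or the cone of positive semidefinite matrices of order at least two. Let $\Theta$ be a circle. There are an open convex set $X\subset\mathbb R^4$ and a continuous map $f:X\times\Theta\to K$, which is $K$-convex in its first argument, such that $F(x)=\{f(x,\theta):\theta\in\Theta\}$ has no $c$-tight nadir model for any $c$.

*Proof.* For Lorentz and semidefinite cones, coordinate inclusions and projections give linear maps $\iota,\pi$ with $\iota(S^2_+)\subseteq K$, $\pi(K)\subseteq S^2_+$ and $\pi\iota=\mathrm{id}$. Here we identify $S^2_+$ with the three-dimensional Lorentz cone. If $\mu$ is a $c$-tight nadir model of $\iota F$, then $\pi\mu$ is one of $F$. By Lemma 4.3, we may thus assume that $K$ has a rigid map $q$. Fix $z_0\in\mathbb R^2$ and $w\in K^+$ with $w(q(z_0))=1$.

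We encode a Lipschitz function $\alpha$ in the scenarios, and show that a model would force its Fourier coefficients to decay too fast.

*Step 1. The function $\alpha$.* We use Riesz products with imaginary coefficients, a classical device (see [18]). The products
$$\prod_{j=1}^J\big(1+\mathrm i\,j^{-2/3}\cos 4^jt\big)$$
are uniformly bounded, because $\sum_j j^{-4/3}<\infty$. Their imaginary parts have mean zero, and the coefficient of $\cos4^jt$ in them is $j^{-2/3}$ for $j\le J$. Take a weak* cluster point of the imaginary parts, integrate it and rescale. We obtain a $2\pi$-periodic $1$-Lipschitz function $\alpha$ and a constant $c_0>0$ such that
$$\hat\alpha(4^j)=c_0\,j^{-2/3}4^{-j}\quad(j\ge1),\qquad\text{where }\ \hat\alpha(\xi)=\frac1{2\pi}\int_0^{2\pi}\alpha(t)\sin\xi t\,dt. \tag{5}$$

*Step 2. The scenarios.* Let $X=\{(t,y,z)\in\mathbb R\times\mathbb R\times\mathbb R^2:y>t^2\}$, and write $\delta=y-t^2$. For $\Theta=\mathbb R\cup\{\infty\}$, put
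$$f(t,y,z;\theta)=\frac{q(z-\alpha(\theta)z_0)}{y-2\theta t+\theta^2},\qquad f(t,y,z;\infty)=0.$$
The denominator is affine in $(t,y)$ and equals $\delta+(t-\theta)^2>0$. So $f$ is continuous, and it is $K$-convex in $(t,y,z)$.

Suppose that $\mu$ is a $c$-tight nadir model of $F$. The parallelogram law gives
$$q(z-\alpha(\theta)z_0)\le2q(z-\alpha(t)z_0)+2(t-\theta)^2q(z_0).$$
Using (S) with the scenario $\theta=t$, and then (T), we get
$$\frac{q(z-\alpha(t)z_0)}{\delta}\le\mu(t,y,z)\le2c\Big(\frac{q(z-\alpha(t)z_0)}{\delta}+q(z_0)\Big). \tag{6}$$
By Lemma 4.4 with $M=1$, applied after a translation, $\mu$ has degree at most two in $z$. We can therefore write
$$w(\mu(t,y,sz_0))=\frac{(s-a)^2}{r}+\kappa,$$
where $a,r,\kappa$ are continuous functions of $(t,\delta)$. From (6),
$$0<r\le\delta,\qquad0\le\kappa\le2c,\qquad(a-\alpha(t))^2\le2c\delta. \tag{7}$$

*Step 3. Averaged convexity.* Add $2\eta s$ to the convex function $w(\mu(t,y,sz_0))$ and minimize over $s$. This shows that $\kappa+2\eta a-\eta^2r$ is convex in $(t,y)$ for every real $\eta$. Let $\Delta$ be a positive multiple of a Jensen difference in $(t,y)$, that is, a weighted average of two values minus the value at the barycentre. Then
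$$\Delta\kappa\ge0,\qquad-\Delta r\ge0,\qquad(\Delta a)^2\le(-\Delta r)\,\Delta\kappa.$$

For bounded continuous functions of $t$, let $\langle\cdot\rangle$ be the limit of the averages over $[-N,N]$ along a fixed free ultrafilter on $\mathbb N$. This functional is linear, positive and translation invariant. Put
$$R(\delta)=\langle r\rangle,\qquad Q(\delta)=\langle\kappa\rangle,\qquad A_\xi(\delta)=\langle a\sin\xi t\rangle\quad(\xi\in\mathbb N),$$
with the means taken at fixed $\delta$. The function $R$ is concave on $(0,\infty)$, and by (7) its slopes lie in $[0,1]$. The function $Q$ is convex and bounded, hence nonincreasing. Also $A_\xi(\delta)\to\hat\alpha(\xi)$ as $\delta\to0$.

For the differences used below, which depend on $t$, the Cauchy–Schwarz inequality gives
$$\langle\Delta a\,\sin\xi t\rangle^2\le\langle-\Delta r\rangle\,\langle\Delta\kappa\rangle. \tag{8}$$

*Step 4. Vertical lines.* Let $\delta_j=16^{-j}$. For a function $\varphi$ of $\delta$, let $S_j\varphi$ and $I_j\varphi$ be the slope and the intercept of its secant over $[\delta_j,\delta_{j-1}]$. Then
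$$I_j\varphi=\frac{16\varphi(\delta_j)-\varphi(\delta_{j-1})}{15},\qquad I_{j+1}-I_j=\delta_j(S_j-S_{j+1}).$$
At fixed $t$, the operator $I_{j+1}-I_j$ is a positive multiple of a Jensen difference. The sequences $p_j=S_{j+1}R-S_jR$ and $g_j=I_{j+1}Q-I_jQ$ are nonnegative, and they are summable by telescoping. By (8),
$$|I_{j+1}A_\xi-I_jA_\xi|\le4^{-j}\sqrt{p_jg_j}.$$
Since $I_jA_\xi\to\hat\alpha(\xi)$, summation gives
$$|\hat\alpha(\xi)-I_jA_\xi|\le4^{-j}\eta_j,\qquad\eta_j:=\sum_{i\ge j}4^{j-i}\sqrt{p_ig_i}. \tag{9}$$
The sequence $(\eta_j)_{j\ge1}$ is summable and does not depend on $\xi$.

*Step 5. Chords of parabolas.* Let $\xi=4^{j+l}$ with $j,l\ge1$. Put $h=\pi/(2\xi)$, so that $h^2<\delta_j-\delta_{j+1}$, and let $\delta\in\{\delta_j,\delta_{j-1}\}$. In the $(t,y)$-plane, the two points with $(t,\delta)$-coordinates $(t\pm h,\delta-h^2)$ have as their midpoint the point with coordinates $(t,\delta)$. For the corresponding Jensen difference,
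$$\langle\Delta a\,\sin\xi t\rangle=\cos(\xi h)A_\xi(\delta-h^2)-A_\xi(\delta)=-A_\xi(\delta).$$
Put $\gamma_j=Q(\delta_{j+1})-Q(\delta_j)$. This sequence is nonnegative and summable. By (8) and the convexity of $Q$,
$$A_\xi(\delta)^2\le\big(R(\delta)-R(\delta-h^2)\big)\big(Q(\delta-h^2)-Q(\delta)\big)\le\frac{h^4\gamma_j}{\delta_j-\delta_{j+1}}.$$
It follows that $|I_jA_\xi|\le3\,\xi^{-2}4^j\sqrt{\gamma_j}$.

*Step 6. Conclusion.* Combining the last estimate with (5) and (9), we find
$$c_0(j+l)^{-2/3}\le4^l\eta_j+3\cdot4^{-l}\sqrt{\gamma_j}\qquad(j,l\ge1).$$
Let $C=\sum_j(\eta_j+\gamma_j)$ and $N=4^{4l}$. Some $j\le N$ has $\eta_j+\gamma_j\le C/N$. For this $j$,
$$c_0(2N)^{-2/3}\le(C+3\sqrt C)\,N^{-3/4},$$
which is false for large $l$. ∎

## 6 Application to primal worst and dual best

Corollary 5.5 of [6] concerns a robust counterpart whose objective and constraint are cone-convex, have nadir points and satisfy Slater's condition. It states that the value of each solution is equivalent, in the order $\preccurlyeq_K$, to an optimal value of the optimistic dual.

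Replace the objective $F$ by a $c$-tight nadir model $\mu$, and let $x_0$ solve the resulting problem. The dual best is then equivalent to $\{\mu(x_0)\}$. By (S), $\mu(x_0)$ is a guarantee for the original problem. By (T), no feasible decision has a guarantee in $\mu(x_0)/c-\operatorname{int}K$. Thus the theorem of [6] extends to $F$ up to the factor $c$. Proposition 3.3 and Theorems 4.5 and 5.1 show which values of $c$ are available.

### 6.1 The dual best over all convex scenarios

A second approach follows [3]: first select a scenario, then solve its dual. We give this approach as much freedom as possible.

Let $F$ be $\preccurlyeq_K$-convex on $\mathbb R^n$, with compact convex values contained in $K$. A *convex scenario* is any $K$-convex map $\phi$ with $\{\phi(x)\}\preccurlyeq_KF(x)$ for all $x$. Let $g:\mathbb R^n\to\mathbb R^l$ have convex components and satisfy Slater's condition. For $w\in K^+$, define
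$$\mathrm{PW}=\inf_{g(x)\le0}\sigma_{F(x)}(w),\qquad \mathrm{DB}=\sup_\phi\ \sup_{\lambda\in\mathbb R^l_+}\ \inf_x\big\{w(\phi(x))+\lambda\cdot g(x)\big\},$$
where $\phi$ ranges over all convex scenarios. Scalar Lagrangian duality gives $\mathrm{DB}=\sup_\phi\inf_{g\le0}w\circ\phi$. Hence $0\le\mathrm{DB}\le\mathrm{PW}$. If $F$ has nadir points, they form a convex scenario and $\mathrm{DB}=\mathrm{PW}$.

**Theorem 6.1.**

i) If $K$ is simplicial, then $\mathrm{PW}\le m\,\mathrm{DB}$ for all such $F,g,w$, and the constant $m$ is optimal.

ii) If $K$ is not simplicial, no constant $C$ gives $\mathrm{PW}\le C\,\mathrm{DB}$ for all such $n,F,g,w$. If $K$ is also polyhedral, then $\mathrm{DB}=0<\mathrm{PW}$ occurs with $n=1$.

*Proof. Step 1. The upper bound.* Let $K=\mathbb R^m_+$, and let $\mu(x)$ be the componentwise maximum over $F(x)$. Then $\mu(x)/m$ is dominated by the average of $m$ maximizers, one for each component. So $\mu/m$ is a convex scenario, and $w(\mu(x))\ge\sigma_{F(x)}(w)$.

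*Step 2. A family of examples.* Let $0<\varepsilon<1$. Suppose that $a_1,\dots,a_N$ generate distinct extreme rays, and that $w,w'\in K^+$ satisfy
$$w'(a_i)=1,\qquad w(a_i)>0,\qquad w(a_{i+1})\le\varepsilon\,w(a_i)\quad(i<N). \tag{10}$$
On $\mathbb R^N$ define
$$F(x)=\int_0^\infty\operatorname{conv}\big(\{0\}\cup\{a_i:x_i>s\}\big)\,ds,$$
which is a finite Minkowski sum of polytopes in $K$. For $u\in K^+$, the number $\sigma_{F(x)}(u)$ is the area of $\bigcup_i[0,x_i^+]\times[0,u(a_i)]$. Thus
$$\sigma_{F(x)}(u)=\int_0^\infty\max\{x_i^+:u(a_i)>s\}\,ds,\qquad\max\emptyset:=0.$$
This is convex and nondecreasing in $x$, so $F$ is $\preccurlyeq_K$-convex. Impose the constraint $x\ge x^*$, where $x_i^*=1/w(a_i)$. With $x_0^*=0$,
$$\mathrm{PW}=\sum_i(x_i^*-x_{i-1}^*)\,w(a_i)\ge(1-\varepsilon)N.$$

By the area formula, every convex scenario satisfies $\phi(x)\le\sum_ix_i^+a_i$ and $w'(\phi(s,\dots,s))\le s$ for $s>0$. The vector $\lambda$ of Lemma 4.1 therefore has $\sum_i\lambda_i\le1$, and $w(\phi(x^*))\le\sum_i\lambda_i$. Hence $\mathrm{DB}\le1$. For a simplicial cone, (10) can be met with $N=m$, which completes i).

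*Step 3. Non-polyhedral cones.* We show that (10) can be met for every $N$. Let $E$ be a non-polyhedral face of least dimension, and let $w'\in\operatorname{int}K^+$. The extreme points of $E\cap\{w'=1\}$ accumulate at a relative boundary point $a$ of $E$. Let $w_0$ be a nonzero functional on $\operatorname{span}E$ that is nonnegative on $E$ and vanishes at $a$.

The zero set of $w_0$ in $E$ is a polyhedral face, so it contains only finitely many of these extreme points. We can thus choose $N$ of them with $0<w_0(a_{i+1})<\varepsilon w_0(a_i)$. For small $\tau>0$, the functional $w_0+\tau w'$ on $\operatorname{span}E$ satisfies the same inequalities and is positive on $E\setminus\{0\}$. Strictly separating its kernel from a compact base of $K$ extends it to an element $w\in K^+$.

*Step 4. Non-simplicial polyhedral cones.* Take $E$ and $P$ from Lemma 2.4, and a facet $E_0$ of $E$ containing $E\cap P$. By dimension, $E_0\not\subseteq P$. If $b_0$ and $r$ are relative interior points of $E_0$ and $P$, then $b_0+r\in\operatorname{int}K$. Choose $b_1\in E\setminus E_0$ with $b_1\le b_0+r$, and put
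$$\gamma(t)=\begin{cases}(1-t)b_0+tb_1,&0\le t\le1,\\ b_1+(t-1)r,&t\ge1,\end{cases}\qquad F(t)=\operatorname{conv}\{b_0,\gamma(t^+)\}.$$
The map $\gamma$ is $K$-convex on $[0,\infty)$. For $u\in K^+$, the function $\sigma_{F(t)}(u)$ is constant for $t\le0$, convex for $t\ge0$, and minimal at $0$. It is thus convex and nondecreasing, and $F$ is $\preccurlyeq_K$-convex.

Let $w_0,w_1\in K^+$ expose $E_0$ and $E$ respectively. Since $P$ is finitely generated and $E\cap P\subseteq E_0$, we can scale $w_1$ so that $w_0\le w_1$ on $P$. With $w=w_0+w_1$ and the constraint $t\ge1/2$, we have $\mathrm{PW}=w_0(b_1)/2>0$.

Let $\phi$ be a convex scenario, and put $p=\phi(1/2)-\phi(0)$. Since $\phi(t)\le b_0+b_1+t^+r$, Lemma 2.3 gives $0\le p\le r/2$, so $p\in P$. From $\phi(0)\le b_0$ we get $w_0(\phi(1/2))\le w_0(p)$. Convexity gives $\phi(1/2)+p\le\phi(1)\le b_0+b_1$, so $w_1(\phi(1/2))\le-w_1(p)$. Adding these inequalities yields $w(\phi(1/2))\le0$. Hence $\mathrm{DB}=0$. ∎

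**Remark 6.2.** The dual in Theorem 6.1 fixes the scenario before minimizing, as in [3]. The set-valued dual of [6] lets the best scenario depend on $x$ (see Remark 4.3 there), and we make no claim about its gap.

**Remark 6.3.** Lemma 5.7 of [6] shows that convex scenarios generate a $\preccurlyeq_K$-convex map. With nadir points, the converse holds up to equivalence of sets. The examples above show that without nadir points it fails for every cone with $m\ge2$. The related question of generating set-valued maps by linear selections goes back to Ioffe's theory of fans [13]. The map in Step 2 is a set-valued version of the Lovász extension [16].

## 7 Conclusions

For objectives with values in the ordering cone, the hypotheses of [6] can be enforced with a loss that is bounded over all instances exactly when the cone is simplicial. For every other cone, the interval model is already optimal in the worst case. The obstruction comes from requiring nadir points and convexity together, since nadir points alone cost at most the factor $m$. We have not determined whether Theorem 5.1 holds for every non-simplicial cone, or whether fewer than four variables suffice.
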